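\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\eps}{\varepsilon}
\newcommand{\emu}{\widehat{\mu}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\ealpha}{\widehat{\alpha}}
\newcommand{\eb}{\widehat{b}}
\newcommand{\eB}{\widehat{B}}
\newcommand{\eH}{\widehat{H}}
\newcommand{\eS}{\widehat{S}}
\newcommand{\ek}{\widehat{k}}
\newcommand{\Rs}{R^{\rm sca}}
\newcommand{\Rr}{R^{\rm ref}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}

\begin{document}

\begin{frontmatter}

\title{On the worst-case price of scaling LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
LASSO shrinks the coefficients that it selects. Hagiwara proposed to
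undo this shrinkage by multiplying the fit by one empirical scaling value,
and observed a stable improvement in simulations. In this article, we
determine the best guarantee of this kind that holds for all designs.
With $m$ variables, the worst-case ratio of the risk of optimally tuned
scaled LASSO to that of optimally tuned LASSO is $(1+o(1))\log m$.
The same is true, with the same constant, for least squares refitting on the
active set. The lower bound is attained by a sparse signal in an
equicorrelated design. There LASSO estimates the mean with vanishing
relative error, while scaling and refitting are asymptotically no better
than the zero estimator, however they are tuned. The upper bound needs no
sparsity or eigenvalue condition. It rests on a sharp inequality for
LASSO itself: under unit noise variance, the degree of freedom is at most
one plus $(1+o(1))\log m$ times the total variance of the fit.
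\end{abstract}

\end{frontmatter}

\section{Introduction}

LASSO \cite{Tib96} selects variables and shrinks their coefficients with a
single regularization parameter $\lambda$. The shrinkage causes a bias at
large signals \cite{Bel18}, and a second step is often added to remove it.
The usual one is least squares refitting on the active set
\cite{EHJT04,Mei07}. Hagiwara \cite{Hag18} has proposed a lighter one, which
multiplies the LASSO fit by a scalar. He has shown that the best non-random
scalar improves the risk at every $\lambda$. As this scalar is unknown,
he has replaced it by an empirical value $\ealpha$, essentially the least
squares coefficient of the response on the fit. He has then derived SURE
(Stein's Unbiased Risk Estimate) for the resulting estimator, called LASSO-S.
His simulations suggest that tuned LASSO-S improves on tuned LASSO
irrespective of the sample size and the target. However, no comparison of
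risks is proved for $\ealpha$.

More is known about other second steps. \cite{BC13} has shown that
refitting retains the rate of convergence of LASSO under restricted and
sparse eigenvalue conditions. \cite{Led13} has discussed when refitting helps
and when it hurts, \cite{CHS19} has given oracle inequalities for several
refitting strategies, and \cite{Bel16} has aggregated the refits along the
path. Recently, \cite{Liu26} has studied situations in which a refinement
predicts better than LASSO. Designs that are unfavorable to LASSO itself are
constructed in \cite{DHL17,ZWJ17,PM24}. To our knowledge, none of these works
determines how much can be lost by removing the shrinkage when each method is
given its own best $\lambda$ and the actual risks are compared.

In this article, we answer this question for scaling and for refitting. Let
$R(\lambda)$, $\Rs(\lambda)$ and $\Rr(\lambda)$ be the prediction risks of
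LASSO, LASSO-S and the refit. We prove that
\begin{equation}
\label{eq:main}
\sup_{X,\mu}\frac{\inf_\lambda \Rs(\lambda)}{\inf_\lambda R(\lambda)}
\sim\log m,
\qquad
\sup_{X,\mu}\frac{\inf_\lambda \Rr(\lambda)}{\inf_\lambda R(\lambda)}
\sim\log m
\end{equation}
as $m\to\infty$, where $\sim$ means that the quotient tends to one.
The suprema are over all sample sizes, all mean vectors $\mu\neq0$ and all
designs with $m$ columns for which LASSO has a unique solution.
Thus the improvement given by the ideal scalar does not extend to $\ealpha$,
even up to a constant factor and after retuning. It extends up to the factor
$\log m$, and the leading constant cannot be lowered.

The main step in the upper bound is a comparison between the number $\ek$ of
selected variables and the variance of the LASSO fit $\emu$. For unit noise
variance, it reads
\begin{equation}
\label{eq:intro-df}
\E\ek\le 1+\bigl(\sqrt{\log m}+12\bigr)^2\,\E\|\emu-\E\emu\|^2 .
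\end{equation}
Familiar bounds on $\ek$ involve a largest (sparse) eigenvalue and require
$\lambda$ to exceed the noise level \cite{BRT09,BC13}. Inequality
(\ref{eq:intro-df}) needs neither, and its leading constant is optimal.
A standard selection bias argument would give $2\log m$. We gain the factor
two by showing that about half of the active coefficients can be set to zero
at random, without changing the mean of the fit or increasing its covariance.

Section 2 gives the setting and the tools. Section 3 proves
(\ref{eq:intro-df}) and the upper bounds in (\ref{eq:main}). Section 4
constructs the example that attains them, and shows that the gap remains when
LASSO is tuned by SURE. Section 5 concludes.

\section{LASSO, scaling and refitting}

\subsection{Regression problem and three estimators}

We observe $y=\mu+\eps\in\R^n$, where $\mu$ is arbitrary and
$\eps\sim N(0,\sigma^2I_n)$. By a change of units, we take $\sigma=1$.
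Let $X=(x_1,\ldots,x_m)$ be a fixed $n\times m$ matrix with $m\ge2$.
For $\lambda>0$, the LASSO estimator $\eb_\lambda$ minimizes
\[
\tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .
\]
Our only assumption on $X$ is that the minimizer is unique for all $y$ and
$\lambda$. This holds if the columns are linearly independent, as in
\cite{Hag18}. It also holds for $m>n$ if they are in general position
\cite{Tib13}.

We write $\emu_\lambda=X\eb_\lambda$ for the fit and
$z_\lambda=y-\emu_\lambda$ for the residual. Let $\eB_\lambda$ be the active
set, $\ek_\lambda$ its size and $\eS_\lambda$ the sign vector of the active
coefficients. For $A\subset\{1,\ldots,m\}$, let $H_A$ be the orthogonal
projection onto the span of the columns of $X_A=(x_j)_{j\in A}$, and put
$\eH_\lambda=H_{\eB_\lambda}$. We omit $\lambda$ when it is fixed, and a prime
denotes the transpose.

The refit is $\tmu=\eH y$. LASSO-S is $\ealpha\emu$, where
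\[
\ealpha=\frac{\emu'y+\delta}{\|\emu\|^2+\delta}
\]
and $\delta$ is a small stabilizing constant \cite{Hag18}. We allow any fixed
$\delta\ge0$, and set $\ealpha=1$ if $\emu=0$.

\subsection{Some facts on the estimators}

The LASSO solution is characterized by the optimality conditions
\begin{equation}
\label{eq:kkt}
\|X'z\|_\infty\le\lambda,\qquad X_{\eB}'z=\lambda\eS .
\end{equation}
The active columns are linearly independent. Indeed, if $X_{\eB}d=0$, then
$\eS'd=0$ by (\ref{eq:kkt}), so a small step along $d\neq0$ would give another
solution. Hence
$\emu=\eH y-\lambda X_{\eB}(X_{\eB}'X_{\eB})^{-1}\eS$.
We use the following standard facts \cite{ZHT07,TT12,Tib13}.
\begin{itemize}
\item The residual is the projection of $y$ onto
$\{z:\|X'z\|_\infty\le\lambda\}$. The map $y\mapsto\emu$ is $1$-Lipschitz with
Jacobian $\eH$ almost everywhere, and $\|\emu\|,\|z\|\le\|y\|$.
\item For fixed $y$, the map $\lambda\mapsto\emu_\lambda$ is continuous and
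piecewise linear. Except at finitely many transition points,
\begin{equation}
\label{eq:path}
\lambda\frac{\partial\emu}{\partial\lambda}=\emu-\tmu=-\eH z .
\end{equation}
\end{itemize}

Put $r=\|\emu\|$ and $u=\emu/r$, with $u=0$ if $r=0$. For every $\alpha$,
\begin{equation}
\label{eq:line}
\|\alpha\emu-\mu\|^2=\|\mu\|^2-(u'\mu)^2+(\alpha r-u'\mu)^2 .
\end{equation}
If $r>0$, then (\ref{eq:kkt}) and the definition of $\ealpha$ give
\begin{equation}
\label{eq:length}
u'y=r+\frac{\lambda\|\eb\|_1}{r},\qquad
\ealpha r=\frac{r^2}{r^2+\delta}\,u'y+\frac{\delta}{r^2+\delta}\,r .
\end{equation}
Thus $r\le\ealpha r\le u'y$. In particular $\ealpha\ge1$, and
$|\ealpha r-u'\mu|\le\max\{|r-u'\mu|,|u'\eps|\}$. By (\ref{eq:line}),
\begin{equation}
\label{eq:scaloss}
\|\ealpha\emu-\mu\|^2\le\|\emu-\mu\|^2+(u'\eps)^2 .
\end{equation}

The next lemma is a form of the truncated normal law of LASSO;
see \cite{LSST16,ES17}.

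\begin{lemma}
\label{lem:cond}
Fix $\lambda$. Put $\mathcal Z=(\eB,\eS,z)$ and
$M=X_{\eB}\operatorname{diag}(\eS)$, and let $\gamma$ be the vector of absolute
values of the active coefficients, so that $\emu=M\gamma$. Given $\mathcal Z$,
with $\ek\ge1$, the density of $\gamma$ on $(0,\infty)^{\ek}$ is proportional to
$\exp(-\|z-\mu+M\gamma\|^2/2)$.
\end{lemma}

\begin{proof}
Fix a value $(A,S)$ of $(\eB,\eS)$. By (\ref{eq:kkt}) and uniqueness, it occurs
exactly when $y=z+M\gamma$ with $\gamma\in(0,\infty)^{|A|}$,
$\|X'z\|_\infty\le\lambda$ and $X_A'z=\lambda S$. This is a product set in
$(z,\gamma)$, and $z$ ranges over part of an affine subspace orthogonal to the
columns of $M$. The change of variables has a constant Jacobian, which proves
the claim.
\end{proof}

\subsection{Risks and Gaussian inequalities}

We define
\[
R(\lambda)=\E\|\emu_\lambda-\mu\|^2,\quad
\Rs(\lambda)=\E\|\ealpha\emu_\lambda-\mu\|^2,\quad
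\Rr(\lambda)=\E\|\tmu_\lambda-\mu\|^2 .
\]
The factor $1/n$ of \cite{Hag18} is omitted since it cancels in ratios.
All three estimators have norm at most $\|y\|$ and vanish for large $\lambda$.
Therefore all three risks tend to $\|\mu\|^2$ as $\lambda\to\infty$.

We use four Gaussian facts. For Lipschitz $f:\R^n\to\R^n$, Stein's formula
\cite{Ste81} and its second order version \cite{BZ21} state that
\[
\E[\eps'f-\nabla\cdot f]=0,\qquad
\E(\eps'f-\nabla\cdot f)^2=\E\|f\|^2+\E\tr\{(\partial f/\partial\eps)^2\},
\]
where $f=f(\eps)$. For locally Lipschitz $g:\R^n\to\R$, the Poincar\'e
inequality states that $\Var g\le\E\|\nabla g\|^2$. If $g$ is $1$-Lipschitz,
then $\Prob(g\le\E g-s)\le e^{-s^2/2}$ for $s>0$. See \cite{BLM13} for the last two.

Define the degree of freedom $D$, the total variance $V$ and a variable $W$ by
\[
D=\E\ek,\qquad V=\E\|\emu-\E\emu\|^2,\qquad W=\eps'(\emu-\mu).
\]
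The above facts give
\begin{equation}
\label{eq:stein}
\E W=\E\eps'\emu=D,\qquad \E(W-\ek)^2=R+D,\qquad V\le\min\{D,R\}.
\end{equation}
We also need a standard bound on selection bias; compare \cite{RZ20}.

\begin{lemma}
\label{lem:select}
For each $A\subset\{1,\ldots,m\}$, let $Q_A$ be a fixed orthogonal projection of
rank at most $|A|+1$. Let $A^*$ be a random subset, which may depend on $\eps$,
and put $\kappa=\E|A^*|$. Then
\[
\bigl(\E\|Q_{A^*}\eps\|^2\bigr)^{1/2}\le\sqrt{2\kappa\log m+2}+\sqrt{\kappa+1}.
\]
\end{lemma}

\begin{proof}
For $0<\theta<1$, put
\[
Z_A=\frac\theta2\|Q_A\eps\|^2-\frac{\theta(|A|+1)}{2(1-\theta)}-|A|\log m .
\]
The chi-squared moment generating function and
$-\log(1-\theta)\le\theta/(1-\theta)$ give $\E e^{Z_A}\le m^{-|A|}$.
Hence $\E e^{Z_{A^*}}\le(1+1/m)^m\le e$, and $\E Z_{A^*}\le1$ by Jensen's
inequality. That is,
\[
\E\|Q_{A^*}\eps\|^2\le\frac{2\kappa\log m+2}{\theta}+\frac{\kappa+1}{1-\theta}.
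\]
Minimizing over $\theta$ proves the lemma.
\end{proof}

\section{Upper bounds for every design}

\subsection{Halving the active set}

An exponential variable with mean one has the same mean and variance as a
variable that equals $0$ or $2$ with equal probabilities. We show that a
similar replacement is possible for the coefficients in Lemma \ref{lem:cond},
although they are dependent. Random sparsification that preserves the mean
goes back to Maurey \cite{Pis81}. Here we must also avoid any increase of the
covariance.

We use Pr\'ekopa's theorem that marginals of log-concave functions are
log-concave \cite{Pre73}. The first lemma measures how close a log-concave
law is to an exponential one. Its last inequality is classical \cite{BMP63}.

\begin{lemma}
\label{lem:exp}
Let $G$ have a positive, continuous and log-concave density $f$ on
$[0,\infty)$, and put $\Delta=1-f(0)\E G$. Then $\Delta\ge0$ and
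\[
(\E G)^2\le\Bigl(\frac12+\sqrt{2\Delta}\Bigr)\E G^2,\qquad
\E G^4\le6(\E G^2)^2 .
\]
\end{lemma}

\begin{proof}
By scale invariance, we may assume $f(0)=1$. The function
$\bar F(x)=\Prob(G>x)$ is log-concave, so the tangent of $\log\bar F$ at zero
gives $\bar F(x)\le e^{-x}$. Put $g(x)=e^{-x}-\bar F(x)$. Then
$0\le g(x)\le e^{-x}$ and $\int_0^\infty g=\Delta$. By the Cauchy--Schwarz
inequality,
\[
2-\E G^2=\int_0^\infty2xg(x)\,dx\le2s,\qquad s=\sqrt{2\Delta}.
\]
If $s\le1/2$, then $(1/2+s)\E G^2\ge(1+2s)(1-s)\ge1\ge(\E G)^2$.
If $s>1/2$, the first inequality follows from $(\E G)^2\le\E G^2$.

Let $\bar F_0$ be the survival function of the exponential law with second
moment $\E G^2$, so that $\int_0^\infty x(\bar F-\bar F_0)\,dx=0$.
Since $\log(\bar F/\bar F_0)$ is concave and vanishes at zero,
$\bar F-\bar F_0$ is non-negative up to some $x_0$ and non-positive after it.
Hence $\int_0^\infty(x^3-x_0^2x)(\bar F-\bar F_0)\,dx\le0$. So $\E G^4$ is at
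most the fourth moment of that exponential law, which is $6(\E G^2)^2$.
\end{proof}

\begin{lemma}
\label{lem:round}
Let $\gamma\in\R^k$ be a random vector with positive definite covariance $LL'$,
where $L$ is lower triangular with positive diagonal. There is a random vector
$\gamma^*$ such that $\E\gamma^*=\E\gamma$, $\Cov\gamma^*\preceq\Cov\gamma$ and
\[
\Prob(\gamma_j^*\neq0)\le1-\frac{L_{jj}^2}{\E\gamma_j^2},\qquad j=1,\ldots,k.
\]
\end{lemma}

\begin{proof}
We construct $\gamma^*_j$ and an auxiliary variable $g_j$ in turn. Given the
previous steps, put $c_j=\E\gamma_j+\sum_{i<j}L_{ji}g_i$. Let
$\gamma_j^*=(c_j^2+L_{jj}^2)/c_j$ with probability $c_j^2/(c_j^2+L_{jj}^2)$, and
$\gamma_j^*=0$ otherwise. Put $g_j=(\gamma_j^*-c_j)/L_{jj}$.

The conditional mean of $g_j$ is zero. Its conditional variance is one if
$c_j\neq0$ and zero if $c_j=0$. Hence $\E g=0$ and $\Cov g\preceq I_k$.
Since $\gamma^*=\E\gamma+Lg$, the first two claims follow. Moreover,
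\[
\E c_j^2\le(\E\gamma_j)^2+\sum_{i<j}L_{ji}^2=\E\gamma_j^2-L_{jj}^2 .
\]
The last claim follows from Jensen's inequality for the increasing concave
function $x\mapsto x/(x+L_{jj}^2)$.
\end{proof}

\begin{lemma}
\label{lem:half}
Let $\gamma$ have density proportional to $\exp(-\|w+M\gamma\|^2/2)$ on
$(0,\infty)^k$, where $M$ has full column rank. Put $v=\tr\Cov(M\gamma)$.
There is a random vector $\gamma^*$ with $\E\gamma^*=\E\gamma$ and
$\Cov\gamma^*\preceq\Cov\gamma$ whose expected number of non-zero entries is at
most $k/2+7\sqrt{kv}$.
\end{lemma}

\begin{proof}
For a proper subset $J$ of $\{1,\ldots,k\}$, let $\E_J$ and $\Cov_J$ denote
conditioning on $(\gamma_i)_{i\in J}$. For $j\notin J$, the conditional density
$f$ of $\gamma_j$ satisfies the assumptions of Lemma \ref{lem:exp}. Let
$\Delta_{J,j}\ge0$ be the corresponding value of $\Delta$.

The negative gradient of the log density of $\gamma$ is $\xi=M'(w+M\gamma)$.
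Integration by parts in $\gamma_j$ gives $\E_J\xi_j=f(0)$ and
$\E_J[\gamma_j\xi_j]=1$. Thus $\Delta_{J,j}=\Cov_J(\gamma_j,\xi_j)$.
The coordinates in $J$ are constant under $\E_J$, and so
\[
\sum_{j\notin J}\E\Delta_{J,j}=\E\tr\Cov_J(M\gamma)\le v .
\]
Hence some $j\notin J$ has $\E\Delta_{J,j}\le v/(k-|J|)$. Starting from the
empty set, we repeatedly add the smallest such index. After relabeling, we have
\[
\E\Delta_{J,j}\le\frac{v}{k-j+1}\qquad\text{for }J=\{1,\ldots,j-1\},\quad
j=1,\ldots,k.
\]

We apply Lemma \ref{lem:round} in this order. The number $L_{jj}^2$ is the mean
squared error of the best affine predictor of $\gamma_j$ from
$(\gamma_i)_{i\in J}$. It is therefore at least
$\E\gamma_j^2-\E(\E_J\gamma_j)^2$. Using the first inequality of Lemma
\ref{lem:exp} conditionally and the second unconditionally, we obtain
\begin{align*}
\Prob(\gamma_j^*\neq0)
&\le\frac{\E(\E_J\gamma_j)^2}{\E\gamma_j^2}
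\le\frac12+\frac{\E\bigl[\sqrt{2\Delta_{J,j}}\;\E_J\gamma_j^2\bigr]}{\E\gamma_j^2}\\
&\le\frac12+\frac{\sqrt{2\E\Delta_{J,j}}\sqrt{\E\gamma_j^4}}{\E\gamma_j^2}
\le\frac12+\sqrt{\frac{12v}{k-j+1}} .
\end{align*}
The sum over $j$ is at most $k/2+2\sqrt{12kv}\le k/2+7\sqrt{kv}$.
\end{proof}

\subsection{Degree of freedom and variance of LASSO}

\begin{theorem}
\label{thm:df}
Let $\ell\ge\log m$, let $e\in\R^n$ be a fixed unit vector, and put
$V_e=V-\Var(e'\emu)$. For every $X$, $\mu$ and $\lambda$,
\begin{equation}
\label{eq:df}
D\le1+\ell V_e+(24\sqrt\ell+25)V .
\end{equation}
In particular, $V\le D\le1+(\sqrt{\log m}+12)^2V$.
\end{theorem}

\begin{proof}
We may assume $D\ge1$. Given $\mathcal Z$, apply Lemma \ref{lem:half} to the
law in Lemma \ref{lem:cond}. The construction is measurable in $\mathcal Z$,
and we carry it out with randomization independent of $y$. Put
$\nu=M\gamma^*$, with $\nu=0$ if $\ek=0$. Let $A^*\subset\eB$ be the support of
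$\gamma^*$ and put $\bar\mu=\E[\emu\,|\,\mathcal Z]$.
Then $\E[\nu\,|\,y]=\bar\mu$, and the law of total covariance gives
$\Cov\nu\preceq\Cov\emu$. Since $\E\tr\Cov(\emu\,|\,\mathcal Z)\le V$, the
Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:kappa}
\kappa=\E|A^*|\le\min\bigl\{D,\;D/2+7\sqrt{DV}\bigr\}.
\end{equation}

The vector $\nu$ keeps most of the covariance with the noise. Indeed,
$\eps=(z-\mu+\bar\mu)+(\emu-\bar\mu)$, and the first term is a function of
$\mathcal Z$. Therefore
\begin{equation}
\label{eq:keep}
\E\eps'(\nu-\E\nu)=\E\eps'\bar\mu=D-\E\|\emu-\bar\mu\|^2\ge D-V .
\end{equation}

Put $\Pi=I_n-ee'$, and let $Q_A$ be the projection onto the span of $\Pi\E\nu$
and $\Pi x_j$, $j\in A$. The vector $\Pi(\nu-\E\nu)$ lies in the range of
$Q_{A^*}$, and its mean squared norm is at most $V_e$. We split the left side of
(\ref{eq:keep}) by $I_n=ee'+\Pi$ and obtain
\[
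D-V\le\sqrt V+\sqrt{V_e}\,\bigl(\E\|Q_{A^*}\eps\|^2\bigr)^{1/2}.
\]
By Lemma \ref{lem:select}, (\ref{eq:kappa}) and $D\ge1$, the last factor is at
most $\sqrt\ell(\sqrt D+7\sqrt V)+3\sqrt D$. Both $V$ and $\sqrt V$ are at most
$\sqrt{DV}$, and $V_e\le V$. Hence
\begin{align*}
D&\le\sqrt D\bigl(\sqrt{\ell V_e}+5\sqrt V\bigr)+7\sqrt\ell\,V\\
&\le\frac D2+\frac12\bigl(\sqrt{\ell V_e}+5\sqrt V\bigr)^2+7\sqrt\ell\,V .
\end{align*}
Rearranging and using $V_e\le V$ in the cross term gives (\ref{eq:df}).
\end{proof}

The leading constant is already attained at $X=I_m$ and $\mu=0$; see the last
remark in Section \ref{sec:three}.

\subsection{Risk of refitting after tuning}

The refit has a cost for the search of variables in addition to their number.
In \cite{MH18}, this cost is expressed through the derivative of $D$ in
$\lambda$. We use the same derivative to show that retuning removes it.

\begin{property}
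\label{prop:refit}
For every $X$, $\mu$ and $\lambda_0$,
\[
\inf_\lambda\sqrt{\Rr(\lambda)}\le\sqrt{R(\lambda_0)}+\sqrt{D(\lambda_0)} .
\]
\end{property}

\begin{proof}
Let $c$ be the left side, so that $c\le\|\mu\|$. We regard $D=\E\eps'\emu$ and
$f=\sqrt R$ as functions of $\log\lambda$, and a dot denotes the derivative in
this variable. Note that $f>0$, since $\emu$ is not almost surely constant.
By (\ref{eq:path}), $\|\eH z\|\le\|y\|$ and Fubini's theorem, both functions are
locally Lipschitz, and almost everywhere
\[
f\dot f=-\E(\emu-\mu)'\eH z,\qquad \dot D=-\E\eps'\eH z .
\]
Put $q=\E\|\eH z\|^2$. The Cauchy--Schwarz inequality, the identity
$\eps=z+\emu-\mu$ and the identity $\tmu=\emu+\eH z$ give, respectively,
\[
q\ge\dot f^2,\qquad \dot D=f\dot f-q,\qquad c^2\le\Rr=f^2-2f\dot f+q .
\]

The derivative of $D+cf$ is thus $(f+c)\dot f-q$. We claim that it is
non-positive wherever $f\le c$. If $\dot f\ge f+c$, this follows from
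$q\ge\dot f^2$. If $\dot f<f+c$, the third relation gives
\[
q-(f+c)\dot f\ge(c-f)(c+f-\dot f)\ge0 .
\]

There is nothing to prove if $f\ge c$ at $\lambda_0$. Otherwise, increase
$\lambda$ from $\lambda_0$ until $f$ first reaches $c$. This happens at a finite
point or in the limit, since $f\to\|\mu\|\ge c$. As $D\ge0$, the claim shows that
$D+cf\ge c^2$ at $\lambda_0$. Therefore $(c-f)^2\le c(c-f)\le D$ at $\lambda_0$.
\end{proof}

\subsection{Comparison with tuned LASSO}

From now on, $C$ denotes an absolute constant whose value may change between
occurrences.

\begin{theorem}
\label{thm:upper}
Put $\ell=\max\{\log m,64\}$. For every $X$, $\mu$ and $\delta\ge0$,
\begin{align}
\label{eq:upper-sca}
\inf_\lambda\Rs(\lambda)&\le(\ell+C\ell^{2/3})\inf_\lambda R(\lambda),\\
\label{eq:upper-ref}
\inf_\lambda\Rr(\lambda)&\le(\sqrt\ell+15)^2\inf_\lambda R(\lambda).
\end{align}
\end{theorem}

\begin{proof}
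Fix $\lambda$ and write $R=R(\lambda)$. It suffices to prove both bounds with
$R$ in place of the infimum on the right. The left sides are at most
$\|\mu\|^2$, so we may assume
\begin{equation}
\label{eq:strong}
\|\mu\|^2>\ell R .
\end{equation}

Put $e=\mu/\|\mu\|$. Since $\emu$ lies in the range of $\eH$, we have
$\|(I_n-\eH)\mu\|\le\|\emu-\mu\|$. Stein's formula then gives
\[
\Cov(e'\eps,e'\emu)=\E\,e'\eH e\ge1-R/\|\mu\|^2\ge1-1/\ell .
\]
Hence $\Var(e'\emu)\ge1-2/\ell$. This implies $R\ge1/2$ and
$V_e\le R-1+2/\ell$. By Theorem \ref{thm:df},
\begin{equation}
\label{eq:Dl}
D+\ell\le3+(\ell+24\sqrt\ell+25)R\le(\ell+28\sqrt\ell)R .
\end{equation}
Together with Property \ref{prop:refit}, this proves (\ref{eq:upper-ref}).

For (\ref{eq:upper-sca}), we bound $\E(u'\eps)^2$ in (\ref{eq:scaloss}).
The gradient of $W$ is $\emu-\mu+\eH\eps$. By the Poincar\'e inequality,
Lemma \ref{lem:select} and (\ref{eq:Dl}),
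\[
\sqrt{\Var W}\le\sqrt R+\sqrt{2D\ell+2}+\sqrt{D+1}\le\sqrt{2D\ell}+C\sqrt{\ell R}.
\]
Since $\E W=D$ and $\sqrt{D^2+2D\ell}\le D+\ell$, it follows that
\begin{equation}
\label{eq:W2}
\sqrt{\E W^2}\le D+\ell+C\sqrt{\ell R}\le(\ell+C\sqrt\ell)R .
\end{equation}
By (\ref{eq:stein}), we also have $(\E\ek^2)^{1/2}\le C\ell R$.

Put $\eta=\ell^{-1/3}\le1/4$ and $F=\{r<(1-2\eta)\|\mu\|\}$. The variable $r$ is
$1$-Lipschitz in $\eps$, and $\E r\ge\|\mu\|-\sqrt R\ge(1-\eta)\|\mu\|$.
Therefore
\[
\Prob(F)\le\exp(-\eta^2\|\mu\|^2/2)\le\exp(-\ell^{1/3}/4).
\]
Outside $F$, we use $u'\eps=(W+\mu'\eps)/r$. By (\ref{eq:strong}) and
(\ref{eq:W2}),
\[
\bigl(\E[(u'\eps)^21_{F^c}]\bigr)^{1/2}
\le\frac{1}{1-2\eta}\Bigl(\frac{\sqrt{\E W^2}}{\|\mu\|}+1\Bigr)
\le(1+C\eta)\sqrt{\ell R}.
\]
On $F$, we use $|u'\eps|\le\|\eH\eps\|$. Apply Lemma \ref{lem:select} with
$Q_A=H_A$ to the set that equals $\eB$ on $F$ and is empty otherwise. This gives
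\[
\E[(u'\eps)^21_F]\le C\bigl(\ell\,\E[\ek1_F]+1\bigr)
\le C\bigl(\ell^2R\sqrt{\Prob(F)}+1\bigr)\le CR .
\]
Substituting these two bounds into (\ref{eq:scaloss}) yields
$\Rs(\lambda)\le(\ell+C\ell^{2/3})R$.
\end{proof}

\section{An example attaining the bounds}

In the example, the signal lies almost along a factor shared weakly by all
columns. LASSO recovers it by adding up many columns whose correlation with the
noise happens to be large. At the right $\lambda$, the shrinkage cancels this
selection bias. Scaling removes the shrinkage and leaves the bias. Wherever the
direction of the fit is useful, the scaled fit is about twice too long or worse.

\subsection{Setting of the example}

In this section, $\ell=\log m$ and all limits are as $m\to\infty$. Take $n=m+1$,
with standard basis $e_0,e_1,\ldots,e_m$. Let $\bar\Phi$ be the standard normal
tail probability. Define $N$, $t$, $\rho$ and the design by
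\begin{equation}
\label{eq:design}
N=\ell^4,\qquad m\bar\Phi(t)=N,\qquad \rho=t/\sqrt N,\qquad x_j=\rho e_0+e_j .
\end{equation}
Then $t^2\sim2\ell$. The columns are linearly independent and have equal norms,
and their common correlation is $\rho^2/(1+\rho^2)\sim2\ell^{-3}$.

Put $a=t^{-1/2}$, $\lambda^\circ=t+a$ and
\[
\psi(x)=(x-t)_+-(-x-t-2a)_+,\qquad h=\rho m\,\E\psi(\eps_1).
\]
Note that $\psi(x)$ is the soft-thresholding of $x+a$ at level $\lambda^\circ$.
The mean vector is
\begin{equation}
\label{eq:signal}
\mu=\frac{h}{\rho s}\sum_{j=1}^sx_j,\qquad s=\lceil\ell^8\rceil .
\end{equation}

For a fixed integer $p\ge0$, we have
\begin{equation}
\label{eq:tail}
\E(\eps_1-\tau)_+^p\sim p!\,\bar\Phi(\tau)/\tau^p\qquad(\tau\to\infty),
\end{equation}
where the zeroth power means the indicator of $\eps_1>\tau$. If also
$m\bar\Phi(\tau)\to\infty$, then (\ref{eq:tail}) for $p$ and $2p$ and Chebyshev's
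inequality give
\begin{equation}
\label{eq:lln}
\sum_{j=1}^m(\eps_j-\tau)_+^p=(1+o_P(1))\,p!\,m\bar\Phi(\tau)/\tau^p .
\end{equation}
Since $\bar\Phi(t+2a)\le e^{-2at}\bar\Phi(t)$ and $at\to\infty$, the negative part
of $\psi$ is negligible in its moments. Thus
\begin{equation}
\label{eq:sizes}
m\E\psi(\eps_1)^2\sim2N/t^2\sim\ell^3,\qquad h\sim\sqrt N=\ell^2,\qquad \rho h\sim t .
\end{equation}
Finally, put $\mu_0=he_0$. Then $\|\mu-\mu_0\|=h/(\rho\sqrt s)\sim1/t\to0$.

\subsection{Comparison of the three estimators}
\label{sec:three}

\begin{theorem}
\label{thm:lower}
Fix $\delta\ge0$. Under (\ref{eq:design}) and (\ref{eq:signal}), we have
$\|\mu\|^2\sim\ell^4$ and
\begin{equation}
\label{eq:good}
R(\lambda^\circ)\le(1+o(1))\ell^3 .
\end{equation}
On the other hand, with probability tending to one,
\begin{equation}
\label{eq:bad}
\inf_{\lambda>0}\min\bigl\{\|\ealpha\emu_\lambda-\mu\|^2,\;
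\|\tmu_\lambda-\mu\|^2\bigr\}\ge(1-o(1))\ell^4 .
\end{equation}
\end{theorem}

\begin{proof}
The value of $\|\mu\|^2$ follows from (\ref{eq:sizes}).

\emph{Risk of LASSO.}
Put $b_j^\circ=\psi(\eps_j)$ and $T^\circ=\sum_jb_j^\circ$. Define $y^\circ$ by
$y^\circ_0=\rho T^\circ+a/\rho$ and $y_j^\circ=\eps_j$ for $j\ge1$. Then
$x_j'(y^\circ-Xb^\circ)=a+\eps_j-b_j^\circ$. By (\ref{eq:kkt}), $b^\circ$ is the
LASSO solution for the response $y^\circ$ at $\lambda^\circ$. Since the fit is
$1$-Lipschitz in the response,
\begin{align*}
\|\emu_{\lambda^\circ}-\mu\|
&\le\|y-y^\circ\|+\|Xb^\circ-\mu\|\\
&\le\|b^\circ\|+2|\rho T^\circ-h|+a/\rho+|\eps_0|+2\|\mu-\mu_0\| .
\end{align*}
The variable $\rho T^\circ$ has mean $h$ and variance at most
$\rho^2m\E\psi(\eps_1)^2$. Hence
\[
\sqrt{R(\lambda^\circ)}\le(1+2\rho)\sqrt{m\E\psi(\eps_1)^2}+a/\rho+1+o(1).
\]
As $a/\rho=o(\ell^{3/2})$, this proves (\ref{eq:good}).

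\emph{An event of high probability.}
The total variation distance between $N(\mu,I_n)$ and $N(\mu_0,I_n)$ tends to
zero, as does $\|\mu-\mu_0\|$. It is therefore enough to prove (\ref{eq:bad})
with $\mu_0$ both as the mean and as the target. So let $y=\mu_0+\eps$.

Define $t_1$ and $t_2$ by $m\bar\Phi(t_1)=3N$ and $m\bar\Phi(t_2)=\ell^2$, so that
$t_1\sim t_2\sim t$. Put $\bar\eps=m^{-1}\sum_j\eps_j$. Here and below, $j$ runs
over $1,\ldots,m$. By (\ref{eq:lln}) and (\ref{eq:sizes}), with probability
tending to one we have $|\bar\eps|\le1$, $\rho|\eps_0|\le1$ and
\begin{align}
\label{eq:E1}
&\sum_j(\eps_j-t_1)_+\ge2h/\rho,\\
\label{eq:E2}
&\#\{j:\eps_j>t_1\}\ge N,\qquad \#\{j:\eps_j<-t_1\}\ge N,\\
\label{eq:E3}
&\#\{j:\eps_j>t_2\}\le2\ell^2,\qquad \sum_j(\eps_j-t_2)_+^2\ge\ell/2 .
\end{align}
We work on this event and take any $\lambda>0$. All $o(1)$ terms below are
non-random and independent of $\lambda$. Let $z_0$ be the zeroth coordinate of
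the residual. By (\ref{eq:kkt}),
\begin{equation}
\label{eq:soft}
\eb_j=(\eps_j-t_+)_+-(-\eps_j-t_-)_+,\qquad t_\pm=\lambda\mp\rho z_0 .
\end{equation}
At most one of the two terms is non-zero, since $t_++t_->0$.

\emph{Loss of LASSO-S.}
Put $T=\sum_j\eb_j$. The zeroth coordinate of $\ealpha\emu$ is $\ealpha\rho T$,
and $\ealpha\ge1$. If $T\le0$ or $T\ge2h/\rho$, this coordinate alone gives a loss
of at least $h^2$. So assume $0<T<2h/\rho$, and put
$\theta=u'\mu_0=\rho hT/r\in(0,h]$. By (\ref{eq:line}), the loss is
\begin{equation}
\label{eq:exloss}
h^2-\theta^2+(\ealpha r-\theta)^2 .
\end{equation}

If $t_+\ge t_2$, at most $2\ell^2$ coefficients are positive. Then
$T\le\sqrt2\,\ell\|\eb\|\le\sqrt2\,\ell r$, so that
$\theta\le\sqrt2\,\rho\ell h=o(h)$. Hence (\ref{eq:exloss}) is at least
$(1-o(1))h^2$.

If $t_+<t_2$, then $r^2\ge\|\eb\|^2\ge\ell/2$ by (\ref{eq:E3}). Put
$t_3=\max\{t_+,t_1\}$. We have $\sum_j(\eps_j-t_3)_+\ge T$, by (\ref{eq:soft})
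if $t_3=t_+$ and by (\ref{eq:E1}) if $t_3=t_1$. Moreover,
$\eb_j-(\eps_j-t_3)_+$ is a non-decreasing function of $\eps_j$, so its sample
covariance with $\eps_j$ is non-negative. Therefore
\[
\sum_j\eb_j(\eps_j-\bar\eps)\ge\sum_j(\eps_j-t_3)_+(\eps_j-\bar\eps)
\ge(t_1-\bar\eps)T .
\]
It follows that $\emu'\eps=\rho\eps_0T+\sum_j\eb_j\eps_j\ge(t_1-1)T$.
Since $t_1\sim\rho h$, this means $u'\eps\ge(1-o(1))\theta$. By
(\ref{eq:length}) and $r^2\ge\ell/2$,
\[
\ealpha r\ge\frac{r^2}{r^2+\delta}\,(\theta+u'\eps)\ge(2-o(1))\theta .
\]
Again (\ref{eq:exloss}) is at least $(1-o(1))h^2$.

\emph{Loss of the refit.}
This loss equals $h^2-\|\eH\mu_0\|^2+\|\eH\eps\|^2$. Let $A$ be any set of $k$
indices on which $|\eps_j|>t_1$. The largest eigenvalue of $X_A'X_A$ is
$1+\rho^2k$, and the vector of ones is an eigenvector for it. For $j\in A$, we
have $x_j'\mu_0=\rho h$ and $|x_j'\eps|\ge t_1-1$. Hence
\begin{equation}
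\label{eq:proj}
\|H_A\mu_0\|^2=\frac{\rho^2h^2k}{1+\rho^2k},\qquad
\|H_A\eps\|^2\ge\frac{(t_1-1)^2k}{1+\rho^2k}\ge(1-o(1))\|H_A\mu_0\|^2 .
\end{equation}
If $\min\{t_+,t_-\}\ge t_1$, we may take $A=\eB$, and the loss is at least
$(1-o(1))h^2$. Otherwise, by (\ref{eq:E2}), $\eB$ contains such a set $A$ with
$k\ge N$. Then $\rho^2k\ge t^2\to\infty$, and by (\ref{eq:proj}) the loss is at
least $\|H_A\eps\|^2\ge(1-o(1))h^2$.

Since $h^2\sim\ell^4$, we have proved (\ref{eq:bad}).
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove (\ref{eq:main}).
We add three remarks.
\begin{itemize}
\item The bound (\ref{eq:bad}) holds for all $\lambda$ at once. It therefore
covers tuning by the SURE of \cite{Hag18}, by cross validation, and by an oracle
that knows $\mu$.
\item If $\lambda\ge2\|X'\eps\|_\infty$, then (\ref{eq:length}) gives
$u'y-r\ge2|u'\eps|$. Hence $|r-u'\mu|\ge|u'\eps|$, and scaling cannot increase
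the loss. An analysis confined to this usual range of $\lambda$ would not
detect the example.
\item For comparison, take $X=I_m$, $\mu=0$ and $\lambda=t$. Then $D=2N$ and
$V=R\sim2N/\ell$ by (\ref{eq:tail}), so the leading constant of Theorem
\ref{thm:df} is optimal. By (\ref{eq:length}) and (\ref{eq:lln}), we also have
$\Rs(t)\ge(2-o(1))N\ell$. Thus the ratio at a common $\lambda$ can reach
$(1-o(1))\log^2m$, and the retuning in (\ref{eq:upper-sca}) is necessary.
\end{itemize}

\subsection{Model selection by SURE}

In the comparison of methods in \cite{Hag18}, LASSO and LASSO-S are each tuned by
SURE over a grid. In our example, LASSO keeps its advantage under this kind of
tuning.

\begin{property}
\label{prop:sure}
Under (\ref{eq:design}) and (\ref{eq:signal}), let $\Lambda$ be a non-random set
of $o(\ell^2)$ positive values that contains $\lambda^\circ$. Let
$\widehat\lambda$ minimize $\|y-\emu_\lambda\|^2+2\ek_\lambda-n$ over $\Lambda$.
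Then
\[
\|\emu_{\widehat\lambda}-\mu\|^2\le(1+o_P(1))\ell^3 .
\]
\end{property}

\begin{proof}
Put $L_\lambda=\|\emu_\lambda-\mu\|^2$ and
$\bar R(\lambda)=\max\{R(\lambda),\ell^3\}$. Up to a term independent of
$\lambda$, the criterion equals $U_\lambda=L_\lambda-2(W_\lambda-\ek_\lambda)$.
The Poincar\'e inequality gives $\Var L_\lambda\le4R(\lambda)$. By
(\ref{eq:stein}) and Theorem \ref{thm:df},
$\E(W_\lambda-\ek_\lambda)^2\le C\ell\bar R(\lambda)$.

Fix $\eta\in(0,1)$. By Chebyshev's inequality, both $L_\lambda$ and $U_\lambda$
lie within $\eta\bar R(\lambda)$ of $R(\lambda)$ for all $\lambda\in\Lambda$,
except with probability at most $C|\Lambda|/(\eta^2\ell^2)\to0$. On this event,
$U_{\widehat\lambda}\le U_{\lambda^\circ}$ implies
$(1-\eta)\bar R(\widehat\lambda)\le(1+\eta)\bar R(\lambda^\circ)$. Hence
\[
L_{\widehat\lambda}\le\frac{(1+\eta)^2}{1-\eta}\,\bar R(\lambda^\circ).
\]
The claim follows from (\ref{eq:good}), since $\eta$ is arbitrary.
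\end{proof}

\section{Conclusions and future works}

We determined how far the improvement of LASSO by an ideal scalar carries over
to the empirical scaling of \cite{Hag18}. After tuning, scaling never costs more
than a factor $(1+o(1))\log m$ in prediction risk, and a sparse signal in an
equicorrelated design makes it cost that much. Least squares refitting has the
same worst case. Both upper bounds come from the sharp comparison between the
degree of freedom and the variance of LASSO.

The upper bounds hold for every $n$ and $m$. The example is asymptotic, and we
did not optimize its powers of $\log m$, so it does not contradict the
simulations of \cite{Hag18} at moderate sizes. The second order terms in
(\ref{eq:main}) remain open. It would also be useful to characterize the designs
on which the two ratios stay bounded.

\begin{thebibliography}{99}

\bibitem{BMP63} R.E. Barlow, A.W. Marshall, F. Proschan, Properties of
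probability distributions with monotone hazard rate, Ann. Math. Statist. 34
(1963) 375--389.

\bibitem{Bel16} P.C. Bellec, Aggregation of supports along the Lasso path,
arXiv:1602.03427 (2016).

\bibitem{Bel18} P.C. Bellec, The noise barrier and the large signal bias of the
Lasso and other convex estimators, arXiv:1804.01230 (2018).

\bibitem{BZ21} P.C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and
other applications in high-dimensional inference, Ann. Statist. 49 (2021)
1864--1903.

\bibitem{BC13} A. Belloni, V. Chernozhukov, Least squares after model selection
in high-dimensional sparse models, Bernoulli 19 (2013) 521--547.

\bibitem{BRT09} P.J. Bickel, Y. Ritov, A.B. Tsybakov, Simultaneous analysis of
Lasso and Dantzig selector, Ann. Statist. 37 (2009) 1705--1732.

\bibitem{BLM13} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities,
Oxford University Press, 2013.

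\bibitem{CHS19} E. Chzhen, M. Hebiri, J. Salmon, On Lasso refitting strategies,
Bernoulli 25 (2019); arXiv:1707.05232.

\bibitem{DHL17} A.S. Dalalyan, M. Hebiri, J. Lederer, On the prediction
performance of the Lasso, Bernoulli 23 (2017) 552--581.

\bibitem{EHJT04} B. Efron, T. Hastie, I. Johnstone, R. Tibshirani, Least angle
regression, Ann. Statist. 32 (2004) 407--499.

\bibitem{ES17} K. Ewald, U. Schneider, On the distribution, model selection
properties and uniqueness of the Lasso estimator in low and high dimensions,
arXiv:1708.09608 (2017).

\bibitem{Hag18} K. Hagiwara, On an improvement of LASSO by scaling,
arXiv:1808.07260 (2018).

\bibitem{Led13} J. Lederer, Trust, but verify: benefits and pitfalls of
least-squares refitting in high dimensions, arXiv:1306.0113 (2013).

\bibitem{LSST16} J.D. Lee, D.L. Sun, Y. Sun, J.E. Taylor, Exact post-selection
inference, with application to the lasso, Ann. Statist. 44 (2016) 907--927.

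\bibitem{Liu26} G. Liu, Prediction suboptimality of the Lasso in sparse linear
regression, arXiv:2601.10100 (2026).

\bibitem{Mei07} N. Meinshausen, Relaxed Lasso, Comput. Statist. Data Anal. 52
(2007) 374--393.

\bibitem{MH18} F.R. Mikkelsen, N.R. Hansen, Degrees of freedom for piecewise
Lipschitz estimators, Ann. Inst. Henri Poincar\'e Probab. Stat. 54 (2018)
819--841.

\bibitem{PM24} R. Pathak, C. Ma, On the design-dependent suboptimality of the
Lasso, arXiv:2402.00382 (2024).

\bibitem{Pis81} G. Pisier, Remarques sur un r\'esultat non publi\'e de
B. Maurey, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique.

\bibitem{Pre73} A. Pr\'ekopa, On logarithmic concave measures and functions,
Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{RZ20} D. Russo, J. Zou, How much does your data exploration overfit?
Controlling bias via information usage, IEEE Trans. Inform. Theory 66 (2020)
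302--323.

\bibitem{Ste81} C. Stein, Estimation of the mean of a multivariate normal
distribution, Ann. Statist. 9 (1981) 1135--1151.

\bibitem{Tib96} R. Tibshirani, Regression shrinkage and selection via the lasso,
J. R. Stat. Soc. Ser. B 58 (1996) 267--288.

\bibitem{Tib13} R.J. Tibshirani, The lasso problem and uniqueness, Electron. J.
Stat. 7 (2013) 1456--1490.

\bibitem{TT12} R.J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems,
Ann. Statist. 40 (2012) 1198--1232.

\bibitem{ZWJ17} Y. Zhang, M.J. Wainwright, M.I. Jordan, Optimal prediction for
sparse linear models? Lower bounds for coordinate-separable M-estimators,
Electron. J. Stat. 11 (2017) 752--799.

\bibitem{ZHT07} H. Zou, T. Hastie, R. Tibshirani, On the ``degrees of freedom''
of the lasso, Ann. Statist. 35 (2007) 2173--2192.

\end{thebibliography}

\end{document}
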